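# A Short Proof of Near-Maximality for Controlled Invariant Sets Computed by Bisection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main theorem of Brown, Khajenejad, Yong and Martínez on computing controlled invariant sets of discrete-time control-affine systems. The dynamics are Lipschitz, the inputs range over a compact interval, the region is a finite union of compact intervals, and the inclusion functions obey linear width bounds. With exact set tests, their algorithm stops and returns a controlled invariant set containing every $\rho\varepsilon$-robustly controlled invariant subset of the region, where $\varepsilon$ is the resolution. The proof consists of one diameter estimate and one induction over deleted intervals, and it covers the basic and accelerated algorithms together. Our explicit constant $\rho$ includes a term for the linear part of the dynamics. The published formula omits this term. We show that it is valid when its auxiliary constants are chosen large enough, and can fail otherwise.

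## I. Introduction

A controller can keep a system inside a safe region forever exactly when the initial state lies in a *controlled invariant set* (CIS) within that region. The largest such set is classically approached by repeatedly removing the states that must leave in one step [1]. This iteration need not stop, even for linear systems, and so one looks for approximations that are both finitely computable and invariant [2].

For switched nonlinear systems, Li and Liu [3] obtained such approximations by interval bisection. They later treated reach-and-stay specifications and sampled inputs [4]. Brown, Khajenejad, Yong and Martínez [5] removed the input sampling for control-affine systems. Their main result [5, Theorem 1] says that the algorithm terminates with a CIS lying between the maximal robust CIS and the maximal CIS. Related algorithms have since been developed for neural network dynamics [6].

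The analysis in [5] has two levels. A full pass over the intervals is viewed as a set operator and bounded on both sides, by reference to [3, Lemma 1]. Three sequences of iterates are then compared, using monotonicity of the computed operator. The accelerated algorithm is handled with a further theorem on partial operators.

Here we work directly with single deletions. The near-maximality guarantee reduces to one statement:

> *The $j$-th deleted interval contains no state that can be kept robustly safe for $j$ steps.*

This does not refer to passes or to the order of the tests. We therefore need no computed set operator, no bounds or monotonicity for it, and no separate argument for acceleration. The proof uses no outside result. We also correct the constant in [5]; Remark 1 explains exactly how the two statements are related.

Several ingredients are borrowed. That a small enclosure of a robustly safe successor must pass the containment test is the key observation of [3]; see also [6, Proposition 1]. Termination by finiteness of the bisection tree is used in [4]–[6]. Ranking losing states by their time of removal is a standard device for finite safety games, and allowing updates in any order is the idea of chaotic iteration [7].

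### A. Notation

An *interval* $[x]=[\underline x,\overline x]$ is a nonempty compact axis-parallel box. Its width is $w([x])=\|\overline x-\underline x\|$, for a fixed but arbitrary norm. The diameter $\operatorname{diam}$ and the closed ball $\mathcal B_r$ of radius $r$ about the origin always refer to the $\infty$-norm. We write $\oplus$ for Minkowski addition and $X\ominus\mathcal B_r=\{y:\{y\}\oplus\mathcal B_r\subseteq X\}$. The union of a family $\mathcal L$ of intervals is written $|\mathcal L|$.

## II. Preliminaries

We collect the elementary facts used below. An *inclusion function* for a map $h$ assigns to each interval $[x]$ an interval containing $h([x])$. Diameters are subadditive under $\oplus$, and a set of diameter at most $r$ lies in $\{y\}\oplus\mathcal B_r$ for each of its points $y$.

To *bisect* an interval is to cut a longest side at its midpoint, producing two closed halves. In $\mathbb R^n$, any $n$ successive bisections shrink the longest side by a factor of at least two. Consequently, if we start from finitely many intervals and bisect only those wider than some $\varepsilon>0$, only finitely many intervals are produced.

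## III. Invariance Control Problem

The system is

$$
x_{k+1}=f(x_k,u_k),\qquad f(x,u)=f_0(x)+\sum_{i=1}^m g_i(x)u_i, \tag{1}
$$

with state in $\mathbb R^n$ and input in an interval $\mathcal U=\mathcal U_1\times\dots\times\mathcal U_m$. The region $\Omega\subset\mathbb R^n$ is the union of a given finite list of intervals.

**Assumption 1.** Each of $f_0,g_1,\dots,g_m$ is Lipschitz on $\Omega$.

**Definition 1.** Let $r\ge0$. We call $X$ *$r$-robustly controlled invariant* if each $x\in X$ has an input $u\in\mathcal U$ with $f(x,u)\in X\ominus\mathcal B_r$. When $r=0$, we call $X$ *controlled invariant*.

**Problem 1.** Compute, in finitely many steps, a CIS in $\Omega$ that contains all $r$-robustly controlled invariant subsets of $\Omega$, with $r$ proportional to the resolution. Find inputs that keep it invariant.

## IV. Computation of Controlled Invariant Sets

We first define the sets against which the output is compared. We then describe the enclosures and the algorithms of [5], and prove the theorem. Put

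$$
I_r(X)=\{x\in X:\ \exists u\in\mathcal U,\ f(x,u)\in X\ominus\mathcal B_r\}.
$$

The iterates $I_r^j(\Omega)$ decrease from $I_r^0(\Omega)=\Omega$. Their intersection is denoted by $I_r^\infty(\Omega)$, and $I^\infty(\Omega)=I_0^\infty(\Omega)$. If an $r$-robustly controlled invariant set lies in $I_r^j(\Omega)$, then by definition it lies in $I_r^{j+1}(\Omega)$. Hence

$$
X\subseteq\Omega \text{ is $r$-robustly controlled invariant}\ \Longrightarrow\ X\subseteq I_r^\infty(\Omega). \tag{2}
$$

### A. Polyhedral Enclosures of Reachable Sets

On each interval $[x]\subseteq\Omega$, the method of [5] chooses a matrix $A$. Inclusion functions then supply an interval $[\Phi]$, vectors $s_i$, and intervals $[\Psi_i]$ centered at the origin, such that

$$
f_0(x)-Ax\in[\Phi],\qquad g_i(x)-s_i\in[\Psi_i]\qquad\text{for all }x\in[x].
$$

All these objects may depend on $[x]$. Fix nonnegative constants such that, for all $[x]\subseteq\Omega$,

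$$
\operatorname{diam}[\Phi]\le\tilde L_0\,w([x]),\quad
\operatorname{diam}[\Psi_i]\le\tilde L_i\,w([x]),\quad
\operatorname{diam}(A[x])\le L_A\,w([x]). \tag{3}
$$

The first two bounds are those required in [5], up to equivalence of norms. They can be met under Assumption 1, for example with $A=0$ and the smallest intervals containing $f_0([x])$ and $g_i([x])$.

The third bound is not an extra hypothesis. Assumption 1 gives an $L$ with $\operatorname{diam}f_0([x])\le L\,w([x])$. Since $A[x]\subseteq f_0([x])\oplus(-[\Phi])$, one can always take $L_A=L+\tilde L_0$.

Let $S$ and $[\Psi]$ have columns $s_i$ and $[\Psi_i]$. The enclosures are

$$
\overline P_u([x])=A[x]\oplus[\Phi]\oplus\{Su\}\oplus[\Psi]\mathcal U,
\qquad
\overline P([x])=\bigcup_{u\in\mathcal U}\overline P_u([x]).
$$

The product $[\Psi]\mathcal U$ is taken in interval arithmetic. Because the $[\Psi_i]$ are centered, it equals $\bigoplus_i\mu_i[\Psi_i]$, where $\mu_i=\max_{v\in\mathcal U_i}|v|$.

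**Lemma 1.** *Suppose that (3) holds, and put*

$$
\rho=L_A+\tilde L_0+\sum_{i=1}^m\mu_i\tilde L_i. \tag{4}
$$

*Then, for $x\in[x]\subseteq\Omega$ and $u\in\mathcal U$,*

$$
f(x,u)\in\overline P_u([x])\subseteq\{f(x,u)\}\oplus\mathcal B_{\rho w([x])}.
$$

*Proof.* Membership follows term by term from

$$
f(x,u)=Ax+(f_0(x)-Ax)+Su+\sum_i u_i\,(g_i(x)-s_i).
$$

Adding the diameters of the summands gives $\operatorname{diam}\overline P_u([x])\le\rho\,w([x])$, which yields the inclusion. ∎

### B. Interval Refinement

The following procedure maintains a list $\mathcal L$ of intervals and a target set $Y$. A mark records that an interval has been accepted against the current target.

> **Procedure 1** (input: $\Omega$, $\varepsilon$)
>
> Start with $Y=\Omega$ and with the intervals of $\Omega$ in $\mathcal L$, all unmarked. Perform the following two kinds of step, in any order, until neither is available. Then return $Y$.
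>
> **Refresh.** If $Y\ne|\mathcal L|$, set $Y\leftarrow|\mathcal L|$ and erase all marks.
>
> **Test.** Take an unmarked $[x]\in\mathcal L$ and apply the first rule that fits.
>
> (a) If $\overline P([x])\cap Y=\emptyset$, delete $[x]$ from $\mathcal L$.
>
> (b) If $\overline P_u([x])\subseteq Y$ for some $u\in\mathcal U$, mark $[x]$ with the set of all such $u$.
>
> (c) If $w([x])\le\varepsilon$, delete $[x]$ from $\mathcal L$.
>
> (d) Otherwise, replace $[x]$ by its two halves, both unmarked.

The basic algorithm [5, Algorithm 2] refreshes only when all intervals are marked. The tests between two refreshes then form one call of [5, Algorithm 1]. The accelerated algorithm [5, Algorithm 3] refreshes as soon as possible.

In reading that pseudocode, we store unions as lists. Accepted intervals pass unchanged to the next call, and removing an interval means removing it from the list. Tests (a) and (b) are exact, as in the pseudocode. Their implementation by polytope operations is a separate matter that we do not address.

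### C. Near-Maximal Controlled Invariant Sets

**Theorem 1.** *Consider (1) under Assumption 1, with enclosures satisfying (3). Let $\Omega$ be any finite union of compact intervals, let $\varepsilon>0$, and let $r\ge\rho\varepsilon$ with $\rho$ as in (4). Then every run of Procedure 1 terminates. Its output $X$ is controlled invariant and satisfies*

$$
I_r^\infty(\Omega)\subseteq X\subseteq I^\infty(\Omega).
$$

By (2), the output therefore contains every $r$-robustly controlled invariant subset of $\Omega$. In particular, it is nonempty whenever one of these subsets is.

*Proof.* *Termination.* Only finitely many intervals ever enter $\mathcal L$, so there are finitely many bisections and deletions. Each refresh requires a new deletion, and between refreshes an interval is marked at most once. Thus the run stops.

*Invariance and upper inclusion.* At the end, $X=Y=|\mathcal L|$ and every interval is marked. Each $x\in X$ lies in some $[x]\in\mathcal L$, and any input $u$ in its mark gives $f(x,u)\in\overline P_u([x])\subseteq X$. So $X$ is controlled invariant, and (2) gives $X\subseteq I^\infty(\Omega)$.

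*Lower inclusion.* We show that after $j$ deletions,

$$
I_r^j(\Omega)\subseteq|\mathcal L|. \tag{5}
$$

This holds for $j=0$, and only deletions change $|\mathcal L|$. Also, $|\mathcal L|\subseteq Y$ at all times, since $Y$ is a present or past value of the shrinking set $|\mathcal L|$.

Assume (5), and suppose that a tested interval $[x]$ contains a point $x\in I_r^{j+1}(\Omega)$. Then some $u\in\mathcal U$ satisfies

$$
\{f(x,u)\}\oplus\mathcal B_r\subseteq I_r^j(\Omega)\subseteq Y.
$$

By Lemma 1, $f(x,u)\in\overline P([x])\cap Y$, so rule (a) does not apply. If $w([x])\le\varepsilon$, the same lemma gives $\overline P_u([x])\subseteq Y$, so rule (b) applies before rule (c). Hence $[x]$ is not deleted.

The next deletion therefore removes no point of $I_r^{j+1}(\Omega)\subseteq I_r^j(\Omega)$, which proves (5) for $j+1$. At termination, (5) gives $I_r^\infty(\Omega)\subseteq X$. ∎

**Remark 1 (The published constant).** In [5, Theorem 1], the margin is $r=\rho_0\varepsilon$, where

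$$
\rho_0=\tilde L_0+\max_i\tilde L_i\,w(\mathcal U_i).
$$

The $\tilde L_i$ there are positive upper bounds, of which only the existence is asserted. For any given enclosures, first compute $\rho$ by (4), and then enlarge the bound $\tilde L_0$ used in $\rho_0$ until $\rho_0\ge\rho$. The algorithm is unchanged, and Theorem 1 gives the published statement in full for these constants.

Sometimes no enlargement is needed, for instance with $\infty$-norm widths, $A=0$, $m=1$ and $0\in\mathcal U$. For *arbitrary* admissible $\tilde L_i$, however, the published lower inclusion is false, as Section V shows. •

We close the section by identifying the output exactly. This is not needed for Theorem 1. Suppose that the enclosures and the side to be bisected depend only on the interval. Let $\mathcal T$ be the finite forest whose roots are the given intervals of $\Omega$, and in which each node wider than $\varepsilon$ has its two halves as children. Call a family $\mathcal C\subseteq\mathcal T$ *self-supporting* if each $[c]\in\mathcal C$ has an input $u\in\mathcal U$ with $\overline P_u([c])\subseteq|\mathcal C|$.

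**Proposition 1.** *In the setting of Theorem 1, let the enclosures and the bisected side depend only on the interval. Then every run returns the largest set $|\mathcal C|$ with $\mathcal C\subseteq\mathcal T$ self-supporting. In particular, the basic and accelerated algorithms return the same set.*

*Proof.* The argument is given in the Appendix. ∎

The last assertion is the first part of [5, Lemma 5]. For multi-layered abstractions, a related completeness result relative to the finest grid is [8, Theorem 1].

## V. Example and Comparison

A scalar example shows why the linear part must enter the margin. Fix $\varepsilon>0$ and $0<\theta<\tfrac12$, and put $\delta=1-2\theta$. Take

$$
f(x,u)=\tfrac12x+u,\qquad \mathcal U=[-\delta\varepsilon/4,\ \delta\varepsilon/4],
$$

and let $\Omega$ consist of

$$
J_1=[-\varepsilon,\varepsilon],\qquad J_2=[(1+\delta)\varepsilon,\ (2+\delta)\varepsilon].
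$$

Use the exact enclosures $A=\tfrac12$, $s_1=1$ and $[\Phi]=[\Psi_1]=\{0\}$. Then (3) holds with $L_A=\tfrac12$ and $\tilde L_0=\tilde L_1=0$, so $\rho=\tfrac12$.

The interval $J_1$ is always accepted, with $u=0$. For every input, the right endpoint $(1+\delta/2)\varepsilon+u$ of $\overline P_u(J_2)$ lies strictly between $J_1$ and $J_2$. Since $w(J_2)=\varepsilon$, the interval $J_2$ is deleted. The output is $X=J_1$.

Now let $K=J_1\cup\{(1+\delta)\varepsilon\}$. The input $u=0$ maps $K$ into

$$
[-(1-\theta)\varepsilon,\ (1-\theta)\varepsilon]=J_1\ominus\mathcal B_{\theta\varepsilon}.
$$

Thus $K$ is $\theta\varepsilon$-robustly controlled invariant, and (2) gives $I^\infty_{\theta\varepsilon}(\Omega)\not\subseteq X$. This has two consequences.

1. Since $\theta<\tfrac12$ is arbitrary, the margin $\rho\varepsilon$ in Theorem 1 cannot be replaced by $c\rho\varepsilon$ for any universal $c<1$.
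2. The positive constants $\tilde L_0=\theta/2$ and $\tilde L_1=\theta/(\delta\varepsilon)$ satisfy the width bounds of [5] and give $\rho_0=\theta$. For them, the published lower inclusion fails.

The discrepancy arises because [5, Lemma 2] compares an enclosure with the image of the *whole interval*. The lower inclusion requires a comparison with the successor of *one point*, as in Lemma 1, and this involves the diameter of $A[x]$.

## VI. Conclusion

For Lipschitz control-affine systems, the guarantees of the bisection method of [5] follow from a diameter estimate and the single invariant (5), whatever the order of tests and refreshes. They hold with the explicit constant (4), which cannot be reduced by a universal factor. The proof of Theorem 1 uses the control-affine structure only through Lemma 1, so it applies to any other system whose enclosures satisfy that lemma.

## Appendix

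### A. Proof of Proposition 1

The final list of any run is self-supporting, because all its intervals are marked against $Y=|\mathcal L|$. It remains to show that the output contains $|\mathcal C|$ for every self-supporting family $\mathcal C$.

Count each node as its own ancestor. We claim that every $[c]\in\mathcal C$ has an ancestor in $\mathcal L$ throughout the run. This is true at the start. While it holds, $|\mathcal C|\subseteq|\mathcal L|\subseteq Y$.

Suppose that an ancestor $[x]$ of $[c]\in\mathcal C$ is tested. Choose $x\in[c]$ and $u\in\mathcal U$ with $\overline P_u([c])\subseteq|\mathcal C|$. Applying Lemma 1 to both intervals gives $f(x,u)\in\overline P([x])\cap Y$, so rule (a) does not apply.

If $[x]=[c]$, rule (b) applies. Otherwise $[x]$ has children and is therefore wider than $\varepsilon$. It is then either marked or replaced by its children, one of which is an ancestor of $[c]$. The claim is preserved, and at termination it gives $|\mathcal C|\subseteq X$. ∎
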